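# Timed feedback lets a bifurcation integrate noisy ion channels in logarithmic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors poised at a critical point gain sensitivity and are expected to pay for it in speed. In Graf and Machta's model of the pit viper's heat sensor, a saddle-node bifurcation passes about two thirds of the information in many noisy ion channels to the timing of action potentials (APs). The mean interspike time $M$ then grows as $N^{1/3}$ in the effective channel number $N$. Here we determine, for large $N$, how fast the same model can be. After each AP we let the channels' half-activation voltage follow any time course that stays in a fixed range and avoids super-polynomially long silences. For readout noise of fixed variance and $M$ of order $\ln N$, the best information fidelity is asymptotically $\left(1-\frac{\ln N}{2\lambda M}\right)_+$, where $\lambda$ is the largest available instability rate. Logarithmic intervals therefore suffice to keep nearly all of the information. For readout noise proportional to the interval, the upper bound and the onset of nonzero fidelity are unchanged, and logarithmic intervals reach at least 99% of the fidelity at the steady bifurcation point. In contrast, feedback under which excitability recovers monotonically needs intervals that grow as a power of $N$. If the fast waveform is reproducible and accurate to $o(1/\ln^2N)$, slow feedback from the AP rate supplies the one remaining fine adjustment at any constant background temperature.

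## Main text

**Introduction**

A cell that must detect a signal far below the noise of its receptors has two tasks. It must pool the receptors' evidence, and it must magnify the result until an imprecise downstream reader can use it. Graf and Machta [1] showed that one mechanism could do both in the heat-sensing nerve endings of pit vipers. In their model, channels that respond to temperature and voltage hold the membrane at a saddle-node bifurcation. Roughly two thirds of the channels' Fisher information then survives in the intervals between APs, in a form that tolerates readout noise.

The mechanism is slow. Its interspike time grows as $N^{1/3}$, and for the parameters of Ref. [1] it is two hundred membrane relaxation times. This is an instance of critical slowing down, a standard objection to sensing at a critical point [2–4]. Is the delay a cost of integrating information, or only of this way of integrating it? And must the remaining third be lost?

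In this paper we answer both questions within the full nonlinear model of Ref. [1], in the limit of large $N$. As in that work, APs feed back onto the half-activation voltage, but we optimize over the time course of the feedback. We first show that every admissible time course leaves the sensor blind for a time $\ln N/2\lambda$ before each AP. We then show that, for readout noise of fixed variance, nothing else need be lost. Next we trace the power-law delay to the monotone recovery of excitability between APs. Finally, we show that the self-tuning rule of Ref. [1] also tunes the fast sensor. Proofs are in the Supplemental Material (SM).

**Model definition**

We measure time in membrane relaxation times. Voltage $V$ (relative to rest) and temperature $\theta$ are measured in the corresponding widths of the channels' activation curve. The model of Ref. [1] is the Itô equation

$$
dV=F(V,c+\theta)\,dt+N^{-1/2}\sigma(V+c+\theta)\,dW,\qquad F(V,c)=\frac{p(V+c)}{\rho}-V. \tag{1}
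$$

Here $p(x)=1/(1+e^{-x})$ is the opening probability and $0<\rho<1/4$. The control parameter $c$ is minus the half-activation voltage, so raising $c$ makes the fiber more excitable. The noise amplitude is given by

$$
\sigma^2=\beta h+1-\beta,\qquad h=p(1-p)/\rho ,
$$

where $\beta\in[0,1]$ weighs channel noise against extrinsic noise. The number $N$ is called $N_{\rm eff}$ in Ref. [1]. At fixed $\beta>0$ it is proportional to the number of channels. When $V$ reaches a threshold $V_{\rm th}$, an AP is fired and $V$ is reset to $0$.

A voltage $V\in(0,1/\rho)$ is a fixed point when $c=\Gamma(V)$, and perturbations of it grow at rate $\Lambda(V)$, where

$$
\Gamma(V)=\ln\frac{\rho V}{1-\rho V}-V,\qquad \Lambda(V)=V(1-\rho V)-1 .
$$

The bifurcation lies at the smaller root $V_f$ of $\Lambda$, with $c_f=\Gamma(V_f)$.

We fix a range $c_-<c_f<c_+$ for the feedback. We assume that the dynamics at $c_-$ is bistable, and that $V_{\rm th}$ lies strictly between its unstable fixed point $V_u$ and its upper stable one. Define

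$$
\lambda=\max_{V\le V_u}\Lambda(V),\qquad \tau_*=\frac{\ln N}{2\lambda}. \tag{2}
$$

A *protocol* is a Lipschitz function $c(t)\in[c_-,c_+]$ of the time since the last AP. It may depend on $N$ in any way. It is *admissible* if, from every time $t$ and voltage $V$, the mean wait for the next AP is at most $N^k(1+|V|)$. The exponent $k>0$ is arbitrary but fixed. Feedback that also depends on earlier intervals defines a protocol once the past is given, so our bounds apply to it interval by interval.

Let $T$ be the interspike time and $M=\mathbb E T$. We use the information fidelity of Ref. [1], with its two kinds of readout noise:

$$
J=\frac{(\partial_\theta M)^2}{N\,M\,(\operatorname{Var}T+R)},\qquad R=\sigma_{\rm ro}^2+p_{\rm ro}M^2 . \tag{3}
$$

Everything is evaluated at $\theta=0$. The constants $\sigma_{\rm ro},p_{\rm ro}\ge0$ are fixed and not both zero. The factor $N$ is the information rate of the entire voltage trace at the bifurcation. For the steady protocol $c\equiv c_f$, the scaling theory of Ref. [1] gives $M\asymp N^{1/3}$ and $J\approx0.641/(1+3p_{\rm ro})$.

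**A speed limit for feedback**

A weak-noise heuristic shows what to expect. Let a unit voltage kick at time $t$ advance the next AP by $Z(t)$. For additive signal and noise,

$$
J\approx\frac{\left(\int_0^M Z\,dt\right)^2}{M\left(\int_0^M Z^2\,dt+NR\right)} .
$$

High fidelity requires $Z$ to be flat, and large enough to overcome the term $NR$. Just above a steady bifurcation, $Z\propto M^2\sin^2(\pi t/M)$. The shape of this curve gives the factor $2/3$, and its height forces $M$ to be a power of $N$.

An unstable state can make $Z$ exponentially large instead. However, $Z$ is of order one at the AP, and growing to order $\sqrt N$ at rate $\lambda$ takes a time $\tau_*$. Evidence that arrives later than this is wasted.

**Theorem 1.** *As $N\to\infty$, uniformly over admissible protocols,*

$$
J\le\left(1-\frac{\tau_*}{M}\right)_++o(1). \tag{4}
$$

Even $J\le1+o(1)$ is not automatic, because depolarized channels can carry more information than they do at the bifurcation. The proof uses the fact that the same channels provide the signal and the instability, $\partial_cF=\partial_VF+1$. This identity prevents a protocol from profiting from the surplus.

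**Integrating first and amplifying afterwards**

The bound is approached by a protocol with three stages, specified by constants $b,r,\gamma>0$ and a voltage $V_a\in(V_f,V_u)$.

1. *Integration.* Bring the voltage to $V_f$ and set $c=c_f$ until time $b\ln N$. Over this short time the nonlinearity is negligible, and the membrane sums its input with equal weights.
2. *Amplification.* Move the voltage to $V_a$ and lower $c$ to $\Gamma(V_a)$. The sum now grows at rate $\lambda_a=\Lambda(V_a)$. Stop when it is of order $1/\ln N$, with a prefactor set by $\gamma$.
3. *Conversion.* Return the voltage to $V_f$ and set $c$ slightly above $c_f$. The passage to threshold, whose duration is set by $r$, turns the amplified sum into a delay.

At temperature $\theta=xw$, with $w=(bN\ln N)^{-1/2}$, the interspike time has the limit law

$$
\frac{T}{\ln N}\ \Rightarrow\ \mathcal T(x)=b+\frac1{2\lambda_a}+r\operatorname{arccot}\big(\gamma(x+\xi)\big). \tag{5}
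$$

Here $\xi$ is a standard Gaussian and $\operatorname{arccot}$ takes values in $(0,\pi)$. For small $\gamma$ the conversion is almost linear, and for small $r$ it occupies little of the interval.

When the readout noise grows with the interval, it helps to omit the third stage. The fiber then either fires or falls back, and in the second case it tries again.

**Theorem 2.**

*(a) Fix $\omega>1$. If $p_{\rm ro}=0$, there are admissible protocols with $M/\tau_*\to\omega$ and $J\to1-1/\omega$. If $p_{\rm ro}>0$, there are admissible protocols with $M/\tau_*\to\omega$ for which $J$ has a positive limit, and this limit can be made to approach $1-1/\omega$ as $p_{\rm ro}\to0$.*

*(b) For every $p_{\rm ro}\ge0$ and $\eta>0$, there are admissible protocols with $M=O(\ln N)$ and*

$$
\liminf_{N\to\infty}J\ \ge\ \frac{2}{\pi(1+2p_{\rm ro})}-\eta .
$$

Thus $\tau_*$ is the sharp onset of nonzero fidelity for either kind of readout noise. For noise of fixed variance, Eq. (4) is the exact tradeoff between speed and fidelity. An interval of $3\tau_*$ retains two thirds of the information, and an interval of $10\tau_*$ retains 90%. The value $2/[\pi(1+2p_{\rm ro})]$ always exceeds 99% of the steady value $0.641/(1+3p_{\rm ro})$, and it is the larger of the two for $p_{\rm ro}\ge0.01$.

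**Monotone recovery is slow**

Both fast protocols lower the excitability partway through the interval. Some such drop is necessary.

**Theorem 3.** *There is a constant $C$ such that, for large $N$, every nondecreasing admissible protocol satisfies*

$$
J\le\frac{C\,M^5}{N(\sigma_{\rm ro}^2+p_{\rm ro}M^2)} . \tag{6}
$$

Fidelity of order one then requires $M\gtrsim N^{1/3}$ if $p_{\rm ro}>0$, and $M\gtrsim N^{1/5}$ if $p_{\rm ro}=0$. The theorem covers admissible constant protocols, the linear recovery used in Ref. [1], and exponential recovery after each AP. The exponent $1/3$ of Ref. [1] is therefore the best possible in this class when $p_{\rm ro}>0$.

**Self-tuning by order-parameter feedback**

The three-stage protocol responds to a temperature window of width $w$, which must be aligned with the background. For this we use the rule of Ref. [1]: a slow offset rises steadily and is lowered by a fixed step at each AP. Since this offset and the temperature enter Eq. (1) in the same way, we now write $\theta$ for their sum.

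**Theorem 4.** *Fix $b,r,\gamma,V_a$. Let the three-stage protocol be distorted by a Lipschitz error $e(t)$, the same in every interval, with $\sup|e|=o(1/\ln^2N)$. Then there is an offset $\theta_0$ such that Eq. (5) holds at $\theta=\theta_0+xw$.*

*Fix $x_*\in\mathbb R$ and the target interval $M_0=\mathbb E\mathcal T(x_*)\ln N$. Let $\theta$ rise at rate $d/M_0$ between APs and drop by $d$ at each AP, where $0<d=o(w)$. Write $\theta_0+z_nw$ for its value just after the $n$-th AP. For arbitrary initial values of $\theta$,*

$$
\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{j<n}\mathbb E|z_j-x_*|=0 .
$$

The shape of the protocol thus needs only logarithmic accuracy. The target need not be precise either, since every ratio $M_0/\ln N$ in an open interval of length $\pi r$ corresponds to some $x_*$.

**Discussion**

A steady bifurcation uses one slow mode both to integrate and to amplify. The marginal state is an ideal integrator but a slow amplifier, and the power-law delay comes from this second role. Assigning amplification to an unstable state of the same channels reduces the delay to a logarithm, which no admissible protocol can remove.

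Amplification by releasing an unstable state is an old idea. It underlies Armstrong's super-regenerative receiver [5] and its laser analogue [6], and the logarithmic escape time is classical [7]. Kondepudi and Nelson showed that passage through a bifurcation can average noise and select a weak bias [8]. Gietka, Ruks and Busch proposed quenching beyond a quantum critical point to avoid slowing down [9]. Our use of the Cauchy–Schwarz inequality follows the logic of fluctuation–response inequalities [10]. Recent work bounds the information available at a bifurcation [11] and shows that criticality can protect it from a restricted or noisy readout [12,13]. What is added here is the exact exchange rate between speed and retained information, optimized over feedback, together with the obstruction for monotone feedback.

For a sense of scale, take the parameters of Ref. [1]: $\rho=0.015$, $N\approx8\times10^3$, an activation width of 30 mV and a relaxation time of 1 ms. Letting the half-activation voltage rise 2.6 mV above its bifurcation value gives $V_u=1.5$ and $\tau_*\approx10$ ms, compared with a steady interval of 200 ms. This is a leading-order figure, and corrections may be substantial at such $N$. Faster firing also creates no new information, so the weakest stimuli must still be averaged over several intervals.

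Our results concern a single voltage variable driven by white noise, and they treat the feedback waveform as exactly reproducible. We have not determined the full tradeoff curve at fixed $p_{\rm ro}>0$, and we do not claim that snakes use these protocols. The theory does suggest what to look for: a phase response that is flat for much of the interval, followed by a dip in excitability. The protocol of Theorem 2(b) would produce a subthreshold rhythm with skipped APs, a pattern known from shark sensory cells that respond to temperature and electric fields [14].

---

# Supplemental Material

We first collect estimates on the dynamics and express the response and variance of $T$ through a single function. We then prove Theorems 1–4 in order.

## S1. Conventions and elementary estimates

Write $L=\ln N$, and take $N$ large. Constants $C$ may change from line to line. They depend only on fixed parameters, and not on $N$ or on the protocol. Subscripts $V$ and $c$ denote derivatives, so $F_c=h$ and $F_V=h-1$. All derivatives of $F$ are bounded, as is $\sigma$, and $|h'|\le h$. We use

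$$
B_t=N^{-1/2}\int_0^t\sigma\,dW,\qquad \mathcal A=\partial_t+F\partial_V+\frac{\sigma^2}{2N}\partial_V^2 .
$$

Where convenient, solutions are continued past the threshold without reset.

*Threshold.* There are $f_0,d_0>0$ such that

$$
F(V,c)\ge f_0\qquad\text{for } |V-V_{\rm th}|\le d_0,\ c\ge c_- . \tag{S1}
$$

Since $F\le1/\rho$ for $V\ge0$, we also have $M\ge1/C$, and hence $1/C\le R\le CM^2$.

*Bifurcation.* Put $y=V-V_f$, $a=c-c_f$ and $\kappa=\frac12\sqrt{1-4\rho}$. Then $F=a+\kappa y^2+O(|y|^3+|ay|+a^2)$. The function $h$ equals $1$ at the bifurcation and is smaller to the left of it. Hence, everywhere,

$$
F\le C(y^2+a_+),\qquad F_V\le C(y+a)_+ . \tag{S2}
$$

On $V\le V_{\rm th}+d_0$ the drift $F(V,c_f)$ is positive except at $V_f$, and $F\ge-V$. Thus on this half-line, for $0\le a\le c_+-c_f$,

$$
F\ge\big(a+\min(y^2,1)\big)/C,\qquad |F_V|\le C\sqrt F . \tag{S3}
$$

*Tails.* By variation of constants, $V_t$ differs from $e^{-(t-s)}V_s+\int_s^te^{-(t-t')}dB_{t'}$ by at most $1/\rho$. It therefore has Gaussian tails, uniformly in time and in the protocol.

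For an admissible protocol started from $V_t=V$, the Markov property gives $\mathbb E(T-t)^2\le2N^k\,\mathbb E\int_t^T(1+|V_s|)\,ds$. Since $|V_s|\le2V_{\rm th}+F$ and $\mathbb E\int_t^TF\,ds=V_{\rm th}-V$,

$$
\mathbb E(T-t)^2\le CN^{2k}(1+|V|). \tag{S4}
$$

**Lemma 1.** *Let $\mu>0$ satisfy $\mu^{-2}\le c_+-c_f$, and let $\mu^3/N$ be sufficiently small. If $c\ge c_f+\mu^{-2}$ from time $t$ on, with no upper restriction on $c$, then*

$$
\mathbb E\big[e^{(T-t)/2\mu}\,\big|\,V_t=V\big]\le C(1+|V|)^C .
$$

*Proof.* Let $F_1=F(\cdot,c_f+\mu^{-2})$ and $\Psi(V)=\int_V^{V_{\rm th}}dV'/F_1(V')$. By (S3) and $F_1\ge-V$, we have $0\le\Psi\le C\mu+\ln(1+|V|)$. Also

$$
\mu\, e^{-\Psi/\mu}\mathcal Ae^{\Psi/\mu}=-\frac F{F_1}+\frac{\sigma^2}{2N}\,\frac{F_1'+1/\mu}{F_1^2}\le-1+\frac{C\mu^3}N\le-\frac12 .
$$

So $\exp[(s-t)/2\mu+\Psi(V_s)/\mu]$ is a positive supermartingale up to time $T$. ∎

## S2. Response and variance of the interspike time

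Fix an admissible protocol. Let $u(t,V)$ be the expected firing time when starting from $V$ at time $t$, and put $Z=-u_V$. Write $U_t$ and $Z_t$ for these functions along the trajectory.

We use standard parabolic regularity [15]. The coefficients are smooth in $V$ and Lipschitz in $t$, and $\sigma>0$. Thus $u$ is a classical solution of $\mathcal Au=0$ with $u(t,V_{\rm th})=t$. The derivatives $u_V,u_{VV}$ are continuous up to the threshold, and $Z$ is $C^{1,2}$ below it. For fixed $N$ and protocol, Schauder estimates on small cylinders bound $u_V,u_{VV}$ by an exponential in $|V|$, uniformly in $t$.

For fixed $N$, the time $T$ has an exponential tail, locally uniformly in $\theta$, because the voltage keeps returning to a compact set on which the noise is nondegenerate. Together with the Gaussian tails of $V$, these facts justify the optional stopping and dominated convergence below. None of their constants enters our bounds.

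**Lemma 2.** *Let $Q=\mathbb E\int_0^TZ_t^2\,dt$. For every stopping time $s\le T$,*

$$
-\partial_\theta M=\mathbb E\int_0^TZ_t\,dt+Z_0-\mathbb EZ_T, \tag{S5}
$$

$$
\mathbb E\int_s^TZ_t^2\,dt\le(N+1)\,\mathbb E(T-U_s)^2+C, \tag{S6}
$$

$$
|Z_T|\le C,\qquad Z_0^2\le C(Q+1). \tag{S7}
$$

*In particular,*

$$
(\partial_\theta M)^2\le CM(N\operatorname{Var}T+1). \tag{S8}
$$

*Proof.* Applying Itô's formula to $u$ along the process at temperature $\theta$ gives $M(\theta)-M(0)=\mathbb E_\theta\int_0^T(\mathcal A_\theta-\mathcal A)u\,dt$. Dividing by $\theta$ and letting $\theta\to0$,

$$
-\partial_\theta M=\mathbb E\int_0^T\Big(hZ+\frac{\beta h'}{2N}Z_V\Big)dt .
$$

Differentiating $\mathcal Au=0$ in $V$ gives

$$
\mathcal AZ=(1-h)Z-\frac{\beta h'}{2N}Z_V .
$$

The integrand above is therefore $Z-\mathcal AZ$, which proves (S5).

To bound $Z_T$, write $\Delta=V_{\rm th}-V\in[0,d_0]$ and $g_0=2f_0/\sup\sigma^2$. Consider

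$$
H=\frac\Delta{f_0}+N^k(1+V_{\rm th}+d_0)\,\frac{e^{g_0N\Delta}-1}{e^{g_0Nd_0}-1}.
$$

By (S1), $\mathcal AH\le-1=\mathcal A(u-t)$. By admissibility, $H\ge u-t$ on both edges of the strip. Hence $0\le u-t\le H$ throughout the strip. Both functions vanish at $\Delta=0$, so $0\le Z(t,V_{\rm th})\le1/f_0+o(1)$.

Next, completing the square and using $\beta|h'|\le\sigma^2$,

$$
\mathcal AZ^2=2(1-h)Z^2-\frac{\beta h'}NZZ_V+\frac{\sigma^2}NZ_V^2\ \ge\ 2(1-h)Z^2-\frac{\sigma^2}{4N}Z^2 .
$$

The right side is at least $-CZ^2$, so integrating over $[0,T]$ bounds $Z_0^2$ as claimed. Now multiply the inequality by $\beta/2$, use $\beta(1-h)=1-\sigma^2$, and integrate over $[s,T]$:

$$
\mathbb E\int_s^TZ^2dt\le\Big(1+\frac1{8N}\Big)\,\mathbb E\int_s^T\sigma^2Z^2dt+\tfrac12\mathbb EZ_T^2 .
$$

Since $T-U_s=-\int_s^TZ\,dB$, the expected integral on the right equals $N\,\mathbb E(T-U_s)^2$. This proves (S6). Finally, (S8) follows from (S5)–(S7) with $s=0$ and the Cauchy–Schwarz inequality. ∎

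## S3. The speed limit

### S3.1 Maximal rate of amplification

The instantaneous slope $F_V$ can exceed $\lambda$, but a protocol cannot sustain the excess.

**Lemma 3.** *Along any noiseless solution $v$ that stays below threshold on $[s,t]$,*

$$
\int_s^tF_V\,dt'\le\lambda(t-s)+C .
$$

*Proof.* Since $p/\rho=v+\dot v$, we have $F_V=\Lambda(v+\dot v)$. If $V_u\ge1/(2\rho)$, then $\lambda$ is the global maximum of $\Lambda$ and we are done. Otherwise $\lambda=\Lambda(V_u)$ and $\Lambda'(V_u)>0$, and concavity gives

$$
F_V\le\lambda+\Lambda'(V_u)\,(\dot v+v-V_u).
$$

Below a fixed negative voltage, $v$ increases and $F_V\le0$. We may discard that initial part of the path, and then $\int\dot v\,dt'\le C$. Once $v\ge V_u$, we have $\dot v\ge F(v,c_-)\ge(v-V_u)/C$. Hence $\int(v-V_u)_+\,dt'\le C$ as well. ∎

### S3.2 The AP time is fixed well in advance

Let $\Phi(t,V)\in[t,\infty]$ be the firing time of the noiseless solution started from $V$ at time $t$. By (S1), crossings are transversal, so $\Phi$ is continuous as a map into $[0,\infty]$. Fix $\eta\in(0,1/3)$ and put $\ell=(1-\eta)\tau_*$.

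**Lemma 4.** *If $\Phi=\Phi(s,V)\le s+\ell$, the process started from $V$ at time $s$ satisfies $\mathbb E(T-\Phi)^2\le N^{-\eta/2}$.*

*Proof.* Put $\delta=N^{-1/2}L^2$. By the exponential martingale inequality, $|B_t-B_s|\le\delta$ on $[s,s+\ell+1]$, except with probability at most $2e^{-L^3/C}$. Work on this event.

Let $v$ be the noiseless solution, continued for a short fixed time past $\Phi$, and put $D=V-v$. Linearize about $v$ and integrate the noise term by parts. Lemma 3 gives

$$
|D_t|\le C\delta e^{\lambda(t-s)}+C\int_s^te^{\lambda(t-t')}D_{t'}^2\,dt' .
$$

Since $\delta e^{\lambda\ell}=N^{-\eta/2}L^2\to0$, a continuity argument yields $|D_t|\le2C\delta e^{\lambda(t-s)}$ throughout. By (S1), $|T-\Phi|\le CN^{-\eta/2}L^2$.

On the exceptional event, apply (S4) at time $s+\ell+1$. The starting voltage satisfies $|V|\le Ce^{\ell}$, because $\dot v\le1/\rho-v$. The exceptional event thus contributes at most $N^Ce^{-L^3/C}$, which is negligible. ∎

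### S3.3 Proof of Theorem 1

Let $s\le T$ be the first time at which $\Phi(t,V_t)\le t+\ell$. Conditional expectation minimizes the mean square error, so Lemma 4 and (S6) give

$$
\mathbb E(T-U_s)^2\le N^{-\eta/2},\qquad \mathbb E\int_s^TZ^2dt\le CN^{1-\eta/2}.
$$

If $\Phi(0,0)\le\ell$, then $s=0$ and $\operatorname{Var}T\le N^{-\eta/2}$. In this case (S8) gives $J\le CN^{-\eta/2}$.

Otherwise $\Phi(s,V_s)=s+\ell$ by continuity, so $|\mathbb E(T-s)-\ell|\le1$. Thus $M\ge\ell-1$ and $\mathbb Es\le(M-\ell)_++1$. Split the integral in (S5) at $s$ and apply Cauchy–Schwarz to each part. Together with (S7), this gives

$$
|\partial_\theta M|\le\Big(\sqrt{(M-\ell)_+}+C\Big)\sqrt Q+N^{1/2-\eta/5}.
$$

By (S6), $Q\le(N+1)(\operatorname{Var}T+R)$. Since $M\ge\ell-1\to\infty$,

$$
J\le(1-\ell/M)_++o(1)\le(1-\tau_*/M)_++2\eta+o(1),
$$

uniformly over admissible protocols. Letting $\eta\to0$ completes the proof. ∎

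## S4. The three-stage protocol

### S4.1 Construction

Let $c_a=\Gamma(V_a)$, and let $V_l$ be the lower stable fixed point at $c_a$. A path $v^*$ with Lipschitz derivative is the noiseless solution for the control

$$
c^*=p^{-1}\big(\rho(v^*+\dot v^*)\big)-v^* .
$$

This control lies in $(c_-,c_+)$ when $F(v^*,c_-)<\dot v^*<F(v^*,c_+)$. That range of velocities contains positive values on $[0,V_f]$ and a neighborhood of zero on $[V_l,V_a]$. We can therefore fix smooth transitions $0\to V_f$, $V_l\to V_f$, $V_f\to V_a$ and $V_a\to V_f$, independent of $N$. Each ends at zero velocity, and the last three also start at zero velocity.

Let $v^*$ rise from $0$ to $V_f$ and rest there until $t_1=bL$. It then rises to $V_a$, rests there, and returns to $V_f$, arriving at time $t_2$. Put $\varsigma=\sqrt{t_1/N}=t_1w$. Choose the length of the rest at $V_a$ so that

$$
\varsigma\,\exp\int_{t_1}^{t_2}F_V(v^*,c^*)\,dt=\frac{\gamma}{\kappa rL}. \tag{S9}
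$$

Then $t_2-t_1=L/(2\lambda_a)+O(\ln L)$. After $t_2$, raise $c^*$ at unit speed to $c_f+a$, where $a=1/(\kappa r^2L^2)$, and keep it there. By Lemma 1 with $\mu\asymp L$, the protocol $c^*+xw$ is admissible for bounded $x$ and large $N$.

### S4.2 Limit law

Let $m(x)=\mathbb E\mathcal T(x)$. This function is smooth and strictly decreasing, with $m(+\infty)=b+1/(2\lambda_a)$ and $m(-\infty)=m(+\infty)+\pi r$.

**Proposition 5.** *Let $e$ be Lipschitz with $\delta=\sup|e|=o(L^{-2})$. There is $\theta_0\in[-\delta,\delta]$ with the following property. Use the control $c^*+e+\theta_0+wx_N(t)$, where $x_N$ is nondecreasing and tends to $x\in[-\infty,\infty]$ uniformly on $[0,AL]$ for each fixed $A$.*

*(i) If $x$ is finite, $T/L\to\mathcal T(x)$ in law and with all moments.*

*(ii) If $x=+\infty$, then $\limsup\mathbb ET/L\le m(+\infty)$.*

*(iii) If $x=-\infty$, then $\min(T/L,m(-\infty))\to m(-\infty)$ in probability.*

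*Proof. Step 1: compensating the error.* By comparison, the noiseless solution for $c^*+e+\theta$ lies above $v^*$ when $\theta=\delta$ and below it when $\theta=-\delta$. So for some $\theta_0\in[-\delta,\delta]$, the solution $\bar v$ for $\bar c=c^*+e+\theta_0$ has $\bar v(t_2)=V_f$.

Put $D=\bar v-v^*$. Linearizing forward from $0$ and backward from $t_2$ gives

$$
|D_t|\le C\int_0^t(\delta+D_s^2)\,ds\quad(t\le t_1),\qquad |D_t|\le C\int_t^{t_2}e^{-\lambda_a(s-t)}(\delta+D_s^2)\,ds\quad(t_1\le t\le t_2).
$$

Since $\delta L^2\to0$, a continuity argument gives $|D|\le C\delta L$ on $[0,t_2]$. Integrals of $F_V$ along the two paths therefore differ by $O(\delta L^2)=o(1)$.

Define $K_t=\exp\int_{t_1}^tF_V(\bar v,\bar c)\,ds$. On the initial rise, $K_t\asymp1$. During the rest at $V_f$, both $K_t$ and $h(\bar v+\bar c)$ tend uniformly to $1$. On $[t_1,t_2]$, $K_t\asymp e^{\lambda_a(t-t_1)}$. With (S9), it follows that

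$$
\int_0^{t_2}K^{-1}dt\sim\int_0^{t_2}K^{-2}dt\sim t_1,\qquad \varsigma K_{t_2}\sim\frac\gamma{\kappa rL},\qquad \int_0^{t_2}\varsigma K\,dt=O(1/L). \tag{S10}
$$

*Step 2: integration and amplification.* Let $x$ be finite, and write $V_t-\bar v_t=\varsigma K_tY_t$. Taylor expansion gives, for $t\le t_2$,

$$
Y_t=\frac1\varsigma\int_0^t\frac{dB}{K}+\frac1{t_1}\int_0^t\frac{h(\bar v+\bar c)\,x_N}{K}\,ds+O\Big(w+\int_0^t\varsigma KY^2ds\Big). \tag{S11}
$$

The first term is a martingale with bounded variance, so its supremum is tight by Doob's inequality. The second term is bounded and tends to $x$ at $t=t_2$. By (S10) and a continuity argument, $\sup|Y|$ is tight and the remainder tends to zero in probability.

In particular $\sup|V-\bar v|\to0$ in probability. So, with probability tending to one, there is no AP before $t_2$, and $\sigma\to1$ during the rest at $V_f$. By the Itô isometry, the first term at $t_2$ differs from $\xi=W_{t_1}/\sqrt{t_1}$ by $o_P(1)$. Hence

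$$
\kappa rL\,(V_{t_2}-V_f)=\gamma(x+\xi)+o_P(1). \tag{S12}
$$

*Step 3: conversion.* With probability tending to one, $|B_t-B_{t_2}|\le N^{-1/3}$ for $t_2\le t\le L^2$. The final ramp of $c^*$ lasts $O(L^{-2})$ and does not affect (S12). Afterwards, over times of order $L$, the path $X=V-(B-B_{t_2})$ obeys

$$
\dot X=F(X,c_f+a)+o(L^{-2})=(1+o(1))\,F(X,c_f+a),
$$

by (S3). Therefore $T-t_2=(1+o_P(1))\int_{V_{t_2}}^{V_{\rm th}}dV/F(V,c_f+a)$.

Substitute $V-V_f=q/(\kappa rL)$. The integrand, divided by $rL$, tends to $1/(1+q^2)$, and by (S3) it is dominated by a multiple of that function. So $(T-t_2)/L=r\operatorname{arccot}(\gamma(x+\xi))+o_P(1)$. Lemma 1, applied from time $t_2+1$ with $\mu\asymp L$, bounds all moments of $T/L$. This proves (i).

*Step 4: infinite $x$.* Fix a finite $x'$. Solve $V'_t=\int_0^tF(V',\bar c+x'w)\,ds+B_t$, using the noise path $B$ of the actual process. Steps 2 and 3 apply to $V'$, except that $\xi$ is replaced by $\xi_N=\varsigma^{-1}\int_0^{t_2}dB/K$. This variable does not depend on $x'$ and satisfies $\mathbb E\xi_N^2\le C$.

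For a fixed noise path, solutions are ordered like their controls. Thus, on $[0,AL]$ and for large $N$, we have $V\ge V'$ if $x=+\infty$ and $V\le V'$ if $x=-\infty$. Letting $x'\to\pm\infty$ gives (ii) and (iii). In (ii), Lemma 1 again supplies uniform integrability. ∎

### S4.3 Proof of Theorem 2(a)

Take $e=0$, and let $M_N(x)$ be the mean interval for the protocol $c^*+xw$. It is differentiable in $x$ by Section S2, and $M_N(x)/L\to m(x)$. Apply the mean value theorem on $[0,1/j]$ and let $j\to\infty$ slowly with $N$. This gives $x_N\to0$ with

$$
M_N'(x_N)/L\to m'(0)=-r\,\mathbb E[\xi\arctan\gamma\xi].
$$

Use the protocol $c^*+x_Nw$. Since $\partial_\theta=w^{-1}\partial_x$ and $w^{-2}=bNL$, Proposition 5 gives

$$
J\to\frac{b\,m'(0)^2}{m(0)\big(\operatorname{Var}\mathcal T(0)+p_{\rm ro}m(0)^2\big)}=\frac b{m(0)}\cdot\frac{r^2\,(\mathbb E[\xi\arctan\gamma\xi])^2}{r^2\,\mathbb E\arctan^2\gamma\xi+p_{\rm ro}m(0)^2}>0. \tag{S13}
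$$

Here $m(0)=b+1/(2\lambda_a)+\pi r/2$. For $\lambda_a$ near $\lambda$ and small $r$, we can choose $b>0$ so that $m(0)=\omega/(2\lambda)$, that is, $M/\tau_*\to\omega$.

As $\lambda_a\to\lambda$ and $r\to0$, the first factor in (S13) tends to $1-1/\omega$. If $p_{\rm ro}=0$, the second factor tends to $1$ as $\gamma\to0$, and a diagonal sequence gives $J\to1-1/\omega$. The claim for $p_{\rm ro}>0$ follows because (S13) is positive and continuous in $p_{\rm ro}$. ∎

## S5. Repeated trials

*Proof of Theorem 2(b).* Follow $c^*+x_Nw$, with constants $x_N\to x\in\mathbb R$, until the end of the rest at $V_a$. By Step 2, at that time

$$
V-V_a=C_0\big(x+\xi+o_P(1)\big)/L
$$

for a constant $C_0>0$. Instead of returning to $V_f$, keep the control at $c_a+x_Nw$ for a further time $AL$, where $A=1/|\Lambda(V_l)|$.

As in Step 3, subtracting the noise leaves $\dot X=F(X,c_a)+O(N^{-1/3})$ with probability tending to one. If $x+\xi>0$, the fiber fires within a time $O_P(\ln L)$. If $x+\xi<0$, the voltage falls to within $CN^{-1/3}$ of $V_l$ in a time $AL/3+o_P(L)$ and stays there.

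In the second case, linearize at $V_l$ for the remaining time. The initial deviation decays to $o(N^{-1/2})$. The noise contributes $O_P(N^{-1/2})$, the offset $O(w)$, and the quadratic remainder $O(N^{-2/3})$. The trial thus ends with $V-V_l=o_P(\varsigma)$.

Now start another trial, using the transition $V_l\to V_f$. Its initial error adds only $o_P(1)$ to (S11). The Gaussians of different trials are increments of $W$ over disjoint intervals, so they are independent. After $n$ trials, raise the control to a fixed value in $(c_f,c_+)$. Lemma 1 then gives admissibility and bounds all moments of $T/L$.

Let $P=b+1/(2\lambda_a)+A$, and let $\nu\ge1$ be geometric with success probability $\mathbb P(x+\xi>0)$. We have shown that

$$
T/L\ \Rightarrow\ P\min(\nu,n)-A\,\mathbf 1_{\nu\le n},
$$

with convergence of moments. The mean value argument of Section S4.3 applies and gives the first expression in (S13) for this law.

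As $n\to\infty$, the mean, its $x$-derivative and the variance at $x=0$ tend to $2P-A$, $-4P/\sqrt{2\pi}$ and $2P^2$. The limiting fidelity therefore tends to

$$
\frac{8bP^2/\pi}{(2P-A)\big(2P^2+p_{\rm ro}(2P-A)^2\big)} .
$$

As $b\to\infty$ this tends to $2/[\pi(1+2p_{\rm ro})]$. Taking $b$ and then $n$ large but fixed proves the claim. ∎

For comparison, the scaled mean interval of Ref. [1] at the steady bifurcation is $6.269$, and its derivative in the scaling variable is $-4\pi/\sqrt3$. The squared coefficient of variation there is $1/3$ [16]. These give the steady fidelity $16\pi^2/[6.269^3(1+3p_{\rm ro})]\approx0.641/(1+3p_{\rm ro})$.

## S6. Monotone protocols

*Proof of Theorem 3.* By (S8), $J\le C(\operatorname{Var}T+1/N)/(\operatorname{Var}T+R)$. If $M^3/N$ exceeds a fixed small constant, (6) follows from $J\le C$ and $R\le CM^2$. It remains to prove $\operatorname{Var}T\le CM^5/N$ when $M^3/N$ is small.

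Fix a small $\delta>0$, and let $t_0$ be the first time at which $c\ge c_f+\delta M^{-2}$. By (S3), there is a constant $A=A(\delta)$ such that

$$
2M+\int_0^{V_{\rm th}}\frac{dV}{F(V,c_f+\delta M^{-2})}\le\frac{AM}2 .
$$

Let $B^*=\sup_{t\le AM}|B_t|$. Define the good event $\mathcal G=\{B^*\le\delta'/M\}$, where $\delta'\le\delta$ is a further small constant. The Burkholder–Davis–Gundy inequality gives

$$
\mathbb E(B^*)^2\le CM/N,\qquad \mathbb P(\mathcal G^c)\le C(M^3/N)^2 . \tag{S14}
$$

Let $v$ be the noiseless solution and $T_0$ its firing time.

*Before $t_0$.* Let $t\le\min(t_0,2M)$. By (S2), $\dot v\le C\delta/M^2$ whenever $0\le v-V_f\le\sqrt\delta/M$. For small $\delta$, this keeps $v$ below $V_f+\sqrt\delta/M$.

The deviation $D=V-v$ obeys $dD=\chi_tD\,dt+dB$, where $\chi_t$ is the mean of $F_V$ between $v$ and $V$. By (S2), $\chi_t\le1/M$ as long as $|D|\le\sqrt\delta/M$. Moreover,

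$$
D_t=B_t+\int_0^t\chi_sB_s\,e^{\int_s^t\chi}\,ds .
$$

Writing $|\chi|=2\chi_+-\chi$ gives $\int_0^t|\chi_s|e^{\int_s^t\chi}ds\le4e^2+1$. By a continuity argument, $|D_t|\le32B^*$ on $\mathcal G$.

In particular, on $\mathcal G$ there is no AP up to time $\min(t_0,2M)$. Since $\mathbb P(\mathcal G)>1/2$ and $\mathbb ET=M$, Markov's inequality forces $t_0<2M$. By monotonicity of $c$, it follows that $T_0\le AM/2$.

*After $t_0$.* Now $F\ge1/(CM^2)$ everywhere below threshold. Since $c$ is nondecreasing, every noiseless solution satisfies $\ddot v=F_V\dot v+h\dot c\ge F_V\dot v$ almost everywhere. For the noiseless firing time $\Phi$ of Section S3.2, this gives

$$
|\Phi_V(t,V)|=\frac{\exp\int_t^\Phi F_V\,dt'}{\dot v(\Phi)}\le\frac1{F(V,c(t))}\le CM^2 .
$$

Put $X=V-B$, so that $\dot X=F(X+B,c)$. On $\mathcal G$ we have $|\Phi(t_0,X_{t_0})-T_0|\le CM^2B^*$. Since $\Phi$ is constant along noiseless solutions, (S3) also gives

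$$
\Big|\frac d{dt}\Phi(t,X_t)\Big|\le\frac{|F(X+B,c)-F(X,c)|}{F(X,c)}\le\frac{C\sqrt F\,B^*+C(B^*)^2}F\le CMB^* .
$$

Thus $|\Phi(t,X_t)-T_0|\le CM^2B^*$ until $X$ reaches threshold or $t=AM$. As $\Phi(t,X_t)\ge t$, the former happens before $3AM/4$ if $\delta'$ is small. By (S1), the crossing times of $X$ and $V$ differ by at most $B^*/f_0$. Hence $|T-T_0|\le CM^2B^*$ on $\mathcal G$.

Lemma 1, applied from $t_0$ with $\mu=M/\sqrt\delta$, gives $\mathbb ET^4\le CM^4$. With (S14),

$$
\operatorname{Var}T\le\mathbb E(T-T_0)^2\le CM^4\,\mathbb E(B^*)^2+CM^2\,\mathbb P(\mathcal G^c)^{1/2}\le CM^5/N .\qquad∎
$$

## S7. Dynamics of the slow offset

*Proof of Theorem 4.* The first assertion is Proposition 5(i). For the second, put $\varepsilon=d/w\to0$, and let $T_n$ be the interval following the $n$-th AP. During this interval the scaled offset is $x_N(t)=z_n+\varepsilon t/M_0$, and

$$
z_{n+1}=z_n+\varepsilon\,(T_n/M_0-1).
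$$

Fix $\zeta>0$, and let $\hat T_n=\min(T_n,m(-\infty)L)$. There is $g>0$ such that, for large $N$,

$$
\mathbb E[T_n/M_0-1\mid z_n]\le-g\quad\text{if } z_n\ge x_*+\zeta,
$$

$$
\mathbb E[\hat T_n/M_0-1\mid z_n]\ge g\quad\text{if } z_n\le x_*-\zeta .
$$

Indeed, any sequence of starting offsets has a subsequence converging in $[-\infty,\infty]$. Proposition 5 applies along it, and $m$ is strictly decreasing with $m(x_*)=M_0/L$.

Put $S_n^+=(z_n-x_*-\zeta)_+$ and $S_n^-=(x_*-\zeta-z_n)_+$. We claim that

$$
\mathbb E\big[(S_{n+1}^\pm)^2\mid z_n\big]\le(S_n^\pm)^2-2g\varepsilon S_n^\pm+C\varepsilon^2 . \tag{S15}
$$

We use the inequality $(y+\Delta)_+^2\le y_+^2+2y_+\Delta+\Delta^2$ and distinguish three cases.

- For $S^-$, replacing $T_n$ by $\hat T_n$ can only increase $S_{n+1}^-$. The resulting increment is bounded by $C\varepsilon$, which gives (S15).
- For $S^+$ with $S_n^+>0$, Lemma 1 gives $\mathbb E[T_n^2\mid z_n]\le CL^2$, and (S15) follows in the same way.
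- If $S_n^+=0$, let $t'$ be the first time from $t_2+1$ on at which $x_N(t)\ge x_*$. Then $S_{n+1}^+\le\varepsilon\,[t_2+1+(T_n-t')_+]/M_0$. Lemma 1, applied from $t'$ with $\mu\asymp L$, bounds its second moment by $C\varepsilon^2$.

Summing (S15) over $n$ and both signs gives

$$
\frac1n\sum_{j<n}\mathbb E|z_j-x_*|\le\zeta+\frac{(z_0-x_*)^2}{2g\varepsilon n}+\frac{C\varepsilon}g .
$$

Let $n\to\infty$, then $N\to\infty$, and finally $\zeta\to0$. ∎
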